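# The Price of Precomputation for the Probabilistic STEINER TREE Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the probabilistic Steiner Tree problem, non-terminal vertices of a metric graph fail independently, and a modification strategy must then output a tree on surviving vertices. If $m$ vertices are uncertain, a table with $2^m$ entries answers every scenario optimally. We ask how far this table can be compressed when a priori computation is unlimited and a factor $1+\varepsilon$ may be lost in expectation. Let $\tau(\varepsilon)$ be the infimum of the exponents $a$ for which circuits of size $2^{am}$, times a polynomial, suffice. Let $\sigma\in[0,1]$ be the corresponding exponent for solving arbitrary **NP** search problems on uniformly random inputs. For all sufficiently small $\varepsilon$ we prove
$$\sigma-O(\varepsilon\log(1/\varepsilon))\;\le\;\tau(\varepsilon)\;\le\;\bigl(1-\Omega(\varepsilon\log(1/\varepsilon))\bigr)\,\sigma .$$
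The lower bound uses only edge weights $1,2$ and presence probabilities $1/2,1$. Hence, if exponentially hard one-way functions exist, polynomial-size strategies cannot approach ratio 1, however long they took to prepare. Under the same assumption, their best ratio when all presence probabilities are at least $p$ is $1+\Theta(1-p)$. The results extend to metric Steiner Forest.

**Keywords:** *Steiner Tree, Forest, A priori optimization, Preprocessing, Average-case complexity*

## 1 Introduction

Paschos, Telelis and Zissimopoulos [20] study the Steiner Tree problem in two stages. In the first stage we know a complete weighted graph, a set of terminals, and a presence probability for every other vertex. In the second stage the absent vertices are revealed, and a *modification strategy* must quickly connect the terminals. The benchmark is the expected weight of an optimum tree in the surviving graph. On metric graphs their depth-first-search strategy DFS, started from an optimum first-stage tree, has ratio 2.

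The model of [20] permits unbounded effort in the first stage, and its authors mention the brute-force option of solving every scenario in advance. They also prove that modification is **NP**-hard. That proof, however, has a single uncertain vertex, so two precomputed trees answer its instances optimally. This leaves a natural question:

> *If a priori computation is free, can the brute-force table be replaced by a small, fast and nearly optimal modification strategy?*

The usual hardness arguments do not apply, for three reasons:

- The graph cannot carry the hard instance, because it is solved in advance.
- The scenario cannot be a carefully encoded instance, because its coordinates are independent.
- An approximate strategy may misread a constant fraction of these coordinates, and so move to an easier scenario nearby.

We show that compressing the table is nevertheless as hard as average-case **NP** search in general, with the same exponent as $\varepsilon\to0$ (Theorem 1). In particular, strategies of size subexponential in the number of uncertain vertices exist for every $\varepsilon>0$ if and only if $\sigma=0$.

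We prove the lower bound on $\tau$ in Section 3 and the upper bound in Section 4. Both inequalities are unconditional. Section 5 derives inapproximability results under complexity assumptions. One of them is that, if $\sigma>0$, the excess ratio of DFS is optimal up to a constant factor among all polynomial-size strategies. Section 6 treats Steiner Forest.

**Related Work** Steiner Tree is **NP**-hard to approximate within $96/95$ [10]. The best polynomial-time ratio in the recent literature that we know of is $1.288$ [18]. Re-solving each scenario therefore gives $\tau(\varepsilon)=0$ for $\varepsilon\ge0.288$, and our question concerns small $\varepsilon$. A priori knowledge can help greatly: given an optimum tree, Bilò [6] obtains approximation schemes after several kinds of single local change.

Hardness with unlimited preprocessing has been studied for decoding [8], for knowledge compilation [9], and for approximate constraint satisfaction [14]. See [12] for a recent related model. In these works the online input is chosen by an adversary. Reichman and Shinkar [21] prove that several problems stay hard after independent random deletions, but there the hard instance is encoded in the graph before deletion, and no preprocessing is allowed. Feige [13] and Applebaum [2] derive hardness of approximation from specific average-case assumptions. Yoshida and Zhang [23] prove lower bounds on the sensitivity of approximation algorithms, rather than on their size. To our knowledge, no earlier result rules out near-optimal strategies for Steiner Tree when preprocessing is unlimited and failures are independent.

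Our proofs use several known tools. These are assignment testers [4, 11], expander replacement [19], and a graph gadget in the style of Bern and Plassmann [5]. They also include samplers and hardness amplification by expander walks [1, 3, 15], and the hashing argument of Impagliazzo and Levin [17].

## 2 Definitions and Preliminaries

An *instance* $I$ consists of a complete graph $G(V,E)$ with positive rational weights $w$ satisfying the triangle inequality, terminals $T\subseteq V$ with $|T|\ge2$, and rational presence probabilities $\pi:V\to(0,1]$ that equal 1 on $T$. Its encoding length is $|I|$. A vertex is *uncertain* if $\pi(v)<1$, and $m$ is the number of uncertain vertices.

A *scenario* $y\in\{0,1\}^m$ records which uncertain vertices are present. Its coordinates are independent. We write $G_y$ for the surviving graph, $opt(y)$ for the minimum weight of a Steiner tree in $G_y$, and $E^*=\mathbb E\,opt(y)$.

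A *compiled strategy* for $I$ is a Boolean circuit that maps every $y$ to a Steiner tree of $G_y$. Its *ratio* is the expected weight of its output divided by $E^*$. Circuits have fan-in two, and size counts inputs, outputs and gates. Nothing is assumed about how the circuit was found. A polynomial-time modification strategy that consults $Z\ge1$ precomputed bits is a compiled strategy of size $Z\cdot\mathrm{poly}(|I|)$. Random coins do not help, since they can be fixed.

**Definition 1** *$\tau(\varepsilon)$ is the infimum of all $a\ge0$ for which there is a constant $c$ such that every instance has a compiled strategy of ratio at most $1+\varepsilon$ and size at most $|I|^c\,2^{am}$.*

A *verifier* is a circuit $R(x,\omega)$ with an *input* $x\in\{0,1\}^n$ and a *witness* $\omega$ of any length. An input is *solvable* if $R(x,\omega)=1$ for some $\omega$. An *$\eta$-solver* for $R$ is a circuit that finds a witness for all but at most $\eta2^n$ of the solvable inputs.

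**Definition 2** *$\sigma$ is the infimum of all $a\ge0$ for which there is a constant $c$ such that, for every $\eta\in(0,1)$, every verifier of size $s$ with $n$ input bits has an $\eta$-solver of size at most $(s/\eta)^c\,2^{an}$.*

Tables show that $\sigma\le1$ and $\tau(\varepsilon)\le1$. If $\mathbf{NP}\subseteq\mathbf{P}/\mathrm{poly}$, then $\sigma=0$. The statement $\sigma>0$ is an average-case, non-uniform analogue of the Exponential Time Hypothesis. Our main result is the following.

**Theorem 1** *There are absolute constants $C,\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$,*
$$\sigma-C\varepsilon\log(1/\varepsilon)\;\le\;\tau(\varepsilon)\;\le\;\Bigl(1-\frac{\varepsilon\log(1/\varepsilon)}{64}\Bigr)\sigma .$$
*The lower bound holds already for weights in $\{1,2\}$ and probabilities in $\{1/2,1\}$.*

Logarithms are binary and $h$ is the binary entropy function. We write $|x|$ for Hamming weight and $\mathrm{dist}$ for Hamming distance. Constants in $O(\cdot)$ are absolute unless subscripted. Polynomials may depend on fixed parameters such as $\varepsilon$ and $c$. We use three published facts.

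- **Testers** [4, 11]. There is a constant $\rho>0$ such that every satisfiable circuit $\Psi(u)$ has a polynomial-size CNF formula $\Phi_0$, of bounded clause width and in $u$ and auxiliary variables, with the following properties. Every $u$ accepted by $\Psi$ extends to a satisfying assignment. If $u$ has relative distance $\delta$ from the accepted strings, then every extension of $u$ falsifies at least a $\rho\delta$ fraction of the clauses.
- **Codes** [22]. There are binary codes of constant rate with polynomial-size circuits for encoding and for correcting a constant fraction of errors.
- **Expanders** [16]. There is a constant $d$ such that, for every $k$, some multigraph on $k$ vertices has degrees at most $d$ and has at least $|X|$ edges leaving each vertex set $X$ with $|X|\le k/2$.

Next we recall DFS. A depth-first search of a tree $S$, started at a leaf, is a walk $P_1U_2P_2\cdots U_kP_k$. The downward paths $P_j$ partition the edges of $S$. The upward path $U_j$ ends at the first vertex $u_j$ of $P_j$, which has been visited before. Let $\mathcal L$ be the concatenation of the vertex lists of $P_1,\dots,P_k$. After the absent vertices are deleted from $\mathcal L$, each survivor except the first is joined to the entry preceding its first occurrence. The result is a tree on the survivors. The following lemma refines the factor 2 of [20].

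**Lemma 1** *Let $S$ be a tree in a metric graph, and let $D$ be a random set of non-terminals with $\Pr[v\in D]\le q$ for every $v$. The events $v\in D$ may be dependent. After deletion of $D$, the tree produced by DFS has expected weight at most $(1+q)\,w(S)$.*

**Proof.** By the triangle inequality, each output edge can be charged to the part of the walk between two consecutive surviving entries of $\mathcal L$. These parts do not overlap. If $u_j$ survives, then any part containing $U_j$ ends at a repeated occurrence of $u_j$, and is not charged. So the weight is at most $w(S)+\sum_{j:\,u_j\in D}w(U_j)$. The paths $U_j$ are edge-disjoint, and the claim follows. □

Let $S_T$ be a minimum spanning tree on $T$, and let $W=w(S_T)$. Deleting all non-terminals in Lemma 1 gives the familiar bounds
$$W/2\le opt(y)\le W\qquad\text{for every }y. \tag{1}$$

## 3 Complexity

For an integer $g\ge1$, let $\mathcal I_g$ be the class of instances with weights in $\{1,2\}$ and probabilities in
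$$\Bigl\{\tfrac{g}{g+1},\ \tfrac{g+1}{g+2},\ \dots,\ \tfrac{2g-1}{2g},\ 1\Bigr\}.$$
Such weights are always metric. The $g$ listed fractions have product $1/2$. The case $g=1$ of the next theorem is the lower bound of Theorem 1.

**Theorem 2** *There are absolute constants $C,\varepsilon_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, $g\ge1$, $a\ge0$ and $c$ be fixed. If every $I\in\mathcal I_g$ has a compiled strategy of ratio at most $1+\varepsilon/g$ and size at most $|I|^c2^{am}$, then*
$$\sigma\le ga+C\varepsilon\log(1/\varepsilon).$$

The proof rests on three lemmas. The first represents a formula by a graph in which each uncertain vertex, when present, removes a group of clauses. The second shows that a good strategy solves some search instance *near* a given random one. The third shows that solving such an exponentially small set of instances is enough.

Let $\Phi$ be a CNF formula, possibly with repeated clauses, and let $\Gamma_1,\dots,\Gamma_m$ be disjoint nonempty sets of its clauses. A clause is *excused* by $y\in\{0,1\}^m$ if it belongs to some $\Gamma_i$ with $y_i=1$.

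**Lemma 2** *Suppose that $\Phi$ has $M$ literal occurrences. There are an integer $B=O(M)$ and a complete graph with $O(M)$ vertices, weights in $\{1,2\}$ and uncertain vertices $v_1,\dots,v_m$, such that the following hold for every $y$.*

*(a) $opt(y)\le2B$. If some assignment satisfies all unexcused clauses, then $opt(y)\le B+m$.*

*(b) From a Steiner tree of $G_y$ of weight $B+t$, one can compute in polynomial time an assignment that falsifies $O(t)$ unexcused clauses.*

**Proof.** Replace every literal occurrence by a literal of the same sign in its own new variable $o$. Put an expander on the copies of each old variable. For each expander edge, add two clauses stating that its ends are equal. The new formula $\Phi'$ has $M$ variables, each in at most $2d+1$ clauses.

The terminals are a root $v_0$, the variables of $\Phi'$ and the clauses of $\Phi'$. Let $k=O(M)$ be the number of terminals other than $v_0$, and put $B=k+M$. The non-terminals are $v_1,\dots,v_m$ and two always-present vertices $o^0,o^1$ for each variable $o$. The edges of weight 1 join:

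- $v_0$ to every non-terminal;
- $o^b$ to the terminal $o$ and to every clause satisfied by setting $o=b$;
- $v_i$ to every clause in $\Gamma_i$.

All other edges have weight 2.

(a) The star joining $v_0$ to the other terminals has weight $2k\le2B$. Given an assignment as stated, join $v_0$ to the $M$ vertices $o^b$ that it selects and to all present $v_i$. Each remaining terminal can then be attached by an edge of weight 1.

(b) Root the tree at $v_0$ and charge each edge to its lower end. Call a terminal other than $v_0$ *uncovered* if its parent edge has weight 2. The tree weighs at least $k$, plus the number of uncovered terminals, plus the number of its non-terminals.

If neither $o^0$ nor $o^1$ is in the tree, then the terminal $o$ is uncovered. Call $o$ *doubled* if both are in the tree. It follows that
$$t\ \ge\ \#\{\text{doubled variables}\}+\#\{\text{uncovered clauses}\}.$$

Set $o=1$ exactly when $o^1$ is in the tree. An unexcused clause of $\Phi'$ falsified by this assignment is either uncovered, or has parent $o^0$ for a doubled variable $o$. So at most $(2d+1)t$ unexcused clauses of $\Phi'$ are falsified.

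Now give each old variable the majority value of its copies. By expansion, the number of minority copies is at most the number of falsified equality clauses, hence at most $(2d+1)t$. Each copy lies in exactly one clause coming from $\Phi$, so only $O(t)$ further clauses become false. □

**Lemma 3** *There is an absolute constant $C_1$ such that the following holds for every sufficiently small $\varepsilon$ and every $g\ge 1$. Let $R$ be a verifier of size $s$ with $N\ge2/\varepsilon^2$ input bits, and suppose that at least $7/8$ of its inputs are solvable. Then there is an instance $I\in\mathcal I_g$ with $m=gN$ and $|I|=\mathrm{poly}(s)$ with this property. Every compiled strategy for $I$ of ratio at most $1+\varepsilon/g$ and size $Z$ yields a circuit of size $Z+\mathrm{poly}(s)$ that, for at least half of all $x\in\{0,1\}^N$, outputs a pair $(z,\omega)$ with*
$$R(z,\omega)=1\quad\text{and}\quad \mathrm{dist}(x,z)\le C_1\varepsilon N. \tag{2}$$

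**Proof.** *The instance.* Let $\mathrm{Enc}$ encode pairs $(z,\omega)$ into $L_0$ bits by the code of Section 2, and put $L=NL_0$. Let $\Psi$ accept a string $u$ of length $2L$ exactly when there is a pair $(z,\omega)$ such that:

- the first half of $u$ consists of $L_0$ copies of $z$;
- the second half of $u$ consists of $N$ copies of $\mathrm{Enc}(z,\omega)$;
- $R(z,\omega)=1$ and $|z|\ge(1/2-\varepsilon)N$.

By decoding and re-encoding, $\Psi$ has size $\mathrm{poly}(s)$. Call $x$ *good* if it is solvable and $\bigl||x|-N/2\bigr|\le\varepsilon N$. By Chebyshev's inequality, at least $3/4$ of all $x$ are good. In particular, $\Psi$ is satisfiable.

Let $\Phi_0$ be a tester for $\Psi$, with $M_0$ clauses. Put $K=g\lceil1/\varepsilon\rceil$ and $Q=KLM_0$. The formula $\Phi$ contains $KL$ copies of each clause of $\Phi_0$. In addition, for each $i\le N$ and $j\le g$, it contains a group $\Gamma_{ij}$. This group consists of $KM_0$ copies of the unit clause $\neg u_l$ for each of the $L_0$ positions $l$ that hold $z_i$ in the first half of $u$.

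Apply Lemma 2, and give the vertex $v_{ij}$ of group $\Gamma_{ij}$ the probability $(g+j-1)/(g+j)$. Then
$$B=O(gQ),\qquad m=gN\le\varepsilon Q .$$
For a scenario $y$, define $x_i=\prod_j y_{ij}$. The string $x$ is uniformly distributed.

*The weight of the output.* If $x$ is good, take $z=x$ and any witness. This gives an assignment satisfying every unexcused clause, so $opt(y)\le B+\varepsilon Q$.

The weight of the strategy's output minus $opt(y)$ is nonnegative and has mean at most $2\varepsilon B/g$. By Markov's inequality, it is at most $8\varepsilon B/g$ with probability at least $3/4$. So, with probability at least $1/2$, the string $x$ is good and the output weighs at most $B+O(\varepsilon Q)$. Assume that this event occurs.

*Decoding.* Lemma 2(b) gives an assignment that falsifies $O(\varepsilon Q)$ unexcused clauses. It therefore falsifies an $O(\varepsilon)$ fraction of $\Phi_0$. So its part $u$ is within distance $O(\varepsilon L)$ of an accepted string $u^*$, which represents some pair $(z,\omega)$. One of the $N$ blocks in the second half of $u$ is then within relative distance $O(\varepsilon)$ of $\mathrm{Enc}(z,\omega)$. For small $\varepsilon$, this block decodes to $(z,\omega)$.

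Let $A$ be the set of indices $i$ with $z_i=1$ and $x_i=0$. For $i\in A$, some group $\Gamma_{ij}$ is unexcused. At each of the $L_0$ positions holding $z_i$, either $u$ differs from $u^*$, or $KM_0$ clauses of this group are falsified. Hence
$$L_0|A|\le O(\varepsilon L)+\frac{O(\varepsilon Q)}{KM_0}=O(\varepsilon L),$$
so $|A|=O(\varepsilon N)$. Since $|x|-|z|\le2\varepsilon N$, we obtain
$$\mathrm{dist}(x,z)=2|A|+|x|-|z|=O(\varepsilon N).$$
The circuit decodes all $N$ blocks and outputs a decoded pair satisfying (2), if there is one.

It remains to produce $y$ from $x$. For each $i$, draw a pattern for $(y_{i1},\dots,y_{ig})$ from its distribution conditioned on not being all ones. Use this pattern if $x_i=0$, and use all ones otherwise. For uniform $x$, the resulting $y$ has the correct distribution. By averaging, some fixed choice of the patterns succeeds for at least half of all $x$. □

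**Lemma 4** *There is an absolute constant $C_2$ such that the following holds. Let $R$ be a verifier of size $s$ with $n$ input bits, let $\eta\in(0,1)$, and let $1\le\Delta\le n$ be an integer. There is a verifier $R'$ of size $\mathrm{poly}(s/\eta)$ with $n+\ell$ input bits, where $\ell\le C_2(\Delta+\log(s/\eta))$, such that:*

*(a) at least $7/8$ of the inputs of $R'$ are solvable;*

*(b) a circuit of size $Z$ that finds witnesses for at least a $2^{-\Delta}$ fraction of all inputs of $R'$ yields an $\eta$-solver for $R$ of size $2^\ell Z\cdot\mathrm{poly}(s/\eta)$.*

**Proof.** Let $\lambda=\eta^2/(16n)$. By Hoeffding's inequality and a union bound, there is a list $A$ of $2^k=O(n/\lambda^2)$ vectors in $\mathbb F_2^n$ over which every nontrivial character has average at most $\lambda$ in absolute value.

For a set $X\subseteq\mathbb F_2^n$ of density $\xi$, let $f_X(x)$ be the fraction of $e\in A$ with $x+e\in X$. By Parseval's identity, $f_X$ has mean $\xi$ and variance at most $\lambda^2$. Hence
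$$\Pr_x\bigl[\,|f_X(x)-\xi|\ge\eta/2\,\bigr]\le4\lambda^2/\eta^2\le\lambda. \tag{3}$$

Let $J=\lceil\Delta/\log(1/(2\lambda))\rceil\le n$ and $\ell=Jk$. Since $k=O(\log(1/(2\lambda)))$ and $n\le s$, the stated bound on $\ell$ holds. An input of $R'$ consists of a point $x_0$ and $J$ steps from $A$. It describes a walk $x_0,\dots,x_J$ in which each point is the previous one plus a step.

Let $\mu$ be the density of the solvable inputs of $R$. A witness for $R'$ supplies, for every $j$, witnesses of $R$ for at least a $\mu-\eta/2$ fraction of the points $x_j+e$, $e\in A$. This threshold is built into $R'$.

(a) Each $x_j$ is uniform. By (3), a walk is unsolvable with probability at most $(J+1)\lambda\le1/8$.

(b) Given $x$, try every sequence of steps, every $j$ and every $e\in A$. For each choice there is a unique $x_0$ with $x_j+e=x$. Run the given circuit on that walk, and check whether its output contains a witness for $x$. This procedure has the stated size.

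Let $X$ be the set of inputs that it solves, and suppose that $X$ has density less than $\mu-\eta$. Every walk solved by the given circuit satisfies $f_X(x_j)\ge\mu-\eta/2$ for all $j$. By (3), such a walk stays inside a fixed set $Y$ of density at most $\lambda$.

The transition operator of the walk is symmetric, and its nontrivial eigenvalues are at most $\lambda$ in absolute value. Its restriction to $Y$ therefore has norm at most $2\lambda$. So a random walk stays in $Y$ with probability at most $\lambda(2\lambda)^J<2^{-\Delta}$. This contradicts the assumption on the circuit. □

We now combine the lemmas.

**Proof of Theorem 2.** Since $\sigma\le1$, we may assume $ga\le1$. Let $\theta=h(C_1\varepsilon)=O(\varepsilon\log(1/\varepsilon))$. Choose $\varepsilon_0$ so that Lemma 3 applies, $C_1\varepsilon<1/2$, $3\theta\le1$ and $3C_2\theta\le1/2$.

Let $R$ be a verifier of size $s$ with $n$ input bits, and let $\eta\in(0,1)$. If
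$$n<\max\{2/\varepsilon^2,\ 2/\theta,\ 2C_2\log(s/\eta)\},$$
then a table solves $R$ in size $\mathrm{poly}(s/\eta)$. Otherwise put $\Delta=\lceil2\theta n\rceil+1\le3\theta n$, and let $R'$ be given by Lemma 4. Then $\ell\le n$, so $R'$ has $N=n+\ell\le2n$ input bits.

Apply Lemma 3 to $R'$, using the assumed strategy. We obtain a circuit of size $\mathrm{poly}(s/\eta)\,2^{gaN}$ that achieves (2) for half of its inputs. A Hamming ball of radius $C_1\varepsilon N$ has at most $2^{\theta N}$ points. So at least
$$2^{N-1-\theta N}\ge2^{N-\Delta}$$
distinct strings $z$ occur in its successful outputs.

For each such $z$, we find a witness by running the circuit on every point of the ball around $z$. Lemma 4(b) now gives an $\eta$-solver for $R$ of size $\mathrm{poly}(s/\eta)\,2^{gaN+\theta N+\ell}$. Finally,
$$gaN+\theta N+\ell\le gan+2\theta n+2\ell\le\bigl(ga+(2+6C_2)\theta\bigr)n+2C_2\log(s/\eta).$$
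Thus $\sigma\le ga+(2+6C_2)\theta$. □

## 4 A Rounding Modification Strategy

The loss of order $\varepsilon\log(1/\varepsilon)$ in Theorem 2 comes from the volume of a Hamming ball. We show that a strategy can realize a saving of this order. It rounds the scenario to a nearby codeword, finds a tree for the codeword, and repairs that tree by DFS.

**Theorem 3** *For $0<\varepsilon\le1/8$ we have $\tau(\varepsilon)\le\bigl(1-\varepsilon\log(1/\varepsilon)/64\bigr)\sigma$.*

Fix an instance with $m\ge1$; the case $m=0$ is trivial. Let $r$ be the integer with $\varepsilon/32<2^{-r}\le\varepsilon/16$, and put $b=2^r-1$. Then $r\ge7$ and
$$\varepsilon\log(1/\varepsilon)/32\ \le\ r/b\ \le\ 1-h(1/3). \tag{4}$$

**Lemma 5** *There is a map $y\mapsto\tilde y$ on scenarios, computed by a polynomial-size circuit, such that:*

*(a) $\tilde y$ consists of independent parts of at most $b$ bits, and its entropy $H$ is at most $(1-r/b)m+b$;*

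*(b) $\mathbb E\,opt(\tilde y)\le(1+\varepsilon/16)E^*$;*

*(c) $\Pr[y_v\ne\tilde y_v\mid\tilde y]\le\varepsilon/4$ for every uncertain vertex $v$.*

**Proof.** Call $v$ *balanced* if $\pi(v)\in[1/3,2/3]$. Partition all but fewer than $b$ of the balanced vertices into blocks of size $b$. Label the vertices of each block by the nonzero vectors of $\mathbb F_2^r$. The *syndrome* of a block is the sum of the labels of its present vertices.

Choose a target in $\mathbb F_2^r$ for each block. If the syndrome differs from the target, flip the status of the vertex whose label is their sum. This is decoding to a coset of the Hamming code. Vertices outside the blocks are unchanged.

(a) A rounded block takes at most $2^{b-r}$ values. An unbalanced vertex has entropy at most $h(1/3)\le1-r/b$. The remaining vertices contribute less than $b$.

(b) Fix $y$, and choose the targets uniformly at random. Each vertex is flipped with probability at most $2^{-r}$. Lemma 1, applied to an optimum tree of $G_y$, shows that $opt(\tilde y)$ has mean at most $(1+2^{-r})\,opt(y)$. Average over $y$, and fix targets that achieve (b).

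(c) Given $\tilde y$, a block of $y$ is either the rounded block or one of its $b$ neighbours in the cube. The prior probability of each neighbour is within a factor 2 of that of the rounded block. So each vertex was flipped with conditional probability at most $2/(1+b/2)\le4\cdot2^{-r}\le\varepsilon/4$. □

Definition 2 concerns uniform inputs, whereas $\tilde y$ is not uniform. The next lemma bridges this gap by arithmetic coding.

**Lemma 6** *There are an integer $N=H+O_\varepsilon(\sqrt m)$, polynomial-size circuits $\varphi$ and $\psi$, and a set of* typical *values of $\tilde y$ of total probability at least $1-\varepsilon/32$, with the following properties. The circuit $\varphi$ maps $\{0,1\}^N$ to scenarios, and $\varphi(\psi(\tilde y,\xi))=\tilde y$ for all typical $\tilde y$ and all $\xi\in\{0,1\}^N$. For uniform $\xi$ independent of $\tilde y$, and every $x\in\{0,1\}^N$,*
$$\Pr[\tilde y\text{ is typical and }\psi(\tilde y,\xi)=x]\le4\cdot2^{-N}.$$

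**Proof.** Let $P(\tilde y)$ be the probability of the value $\tilde y$. By Lemma 5(a), $-\log P(\tilde y)$ is a sum of at most $m$ independent terms, each of variance $O_\varepsilon(1)$, and its mean is $H$. Call $\tilde y$ typical if $P(\tilde y)\ge2^{1-N}$. By Chebyshev's inequality, a suitable $N=H+O_\varepsilon(\sqrt m)$ makes the typical values have probability at least $1-\varepsilon/32$.

Order the values lexicographically by parts, and partition $[0,1)$ into consecutive half-open intervals of lengths $P(\tilde y)$. Since the parts are independent, the endpoints of an interval and the interval containing a given point are computable in polynomial time. Regard $x$ and $\xi$ as integers, and let $\varphi(x)$ be the value whose interval contains $x/2^N$.

A typical $\tilde y$ has $k\ge P(\tilde y)2^N-1\ge P(\tilde y)2^{N-1}$ consecutive preimages under $\varphi$. Let $\psi(\tilde y,\xi)$ be the preimage in position $\xi\bmod k$. Given $\tilde y$, each preimage is chosen with probability at most $2/k$. Its total probability is therefore at most $2P(\tilde y)/k\le4\cdot2^{-N}$. □

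**Proof of Theorem 3.** Fix $a>\sigma$. Put $J=\lceil16/\varepsilon\rceil$ and $\eta=\varepsilon/(128J)$. For $j=1,\dots,J$, let $R_j(x,S)$ accept if $S$ is a Steiner tree of $G_{\varphi(x)}$ of weight at most $jW/J$. Each $R_j$ has an $\eta$-solver of size $\mathrm{poly}(|I|)\,2^{aN}$.

Given $y$, compute $\tilde y$ and $x=\psi(\tilde y,\xi)$, and run all $J$ solvers on $x$. Let $S$ be the lightest Steiner tree of $G_{\tilde y}$ among their outputs and $S_T$.

By Lemma 6, the probability that $\tilde y$ is atypical, or that some solver fails on a solvable $x$, is at most $\varepsilon/32+4J\eta=\varepsilon/16$. Outside this event, $w(S)\le opt(\tilde y)+W/J$. In every case $w(S)\le W$. By (1) and Lemma 5(b),
$$\mathbb E\,w(S)\le\mathbb E\,opt(\tilde y)+\varepsilon W/8\le(1+5\varepsilon/16)E^*.$$

Fix a value of $\xi$ for which this bound holds. Now $S$ depends only on $\tilde y$. Apply DFS to $S$, deleting the vertices that are absent in $y$. Conditioned on $\tilde y$, Lemmas 1 and 5(c) bound the expected weight of the result by $(1+\varepsilon/4)\,w(S)$. The ratio is therefore at most
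$$(1+5\varepsilon/16)(1+\varepsilon/4)\le1+\varepsilon .$$

The strategy has size $\mathrm{poly}(|I|)\,2^{aN}$, where $N\le(1-r/(2b))m+O_\varepsilon(1)$. Let $a$ decrease to $\sigma$ and use (4). □

Theorems 2 and 3 together prove Theorem 1.

## 5 Inapproximability on Metric Graphs

We first relate $\sigma$ to a standard assumption. A family of polynomial-size circuits $f:\{0,1\}^n\to\{0,1\}^n$ is an *exponentially hard one-way function* with constant $\delta>0$ if the following holds for all large $n$. No circuit of size $2^{\delta n}$ finds a preimage of $f(x)$, for uniform $x$, with probability at least $2^{-\delta n}$. The next proof is the argument of [17], with the input length kept linear.

**Proposition 1** *If such a function exists, then $\sigma\ge\delta/4$.*

**Proof.** Let $P(z)=\Pr[f(x)=z]$. For some $j\in\{0,\dots,n\}$, the set $Y=\{z:2^{-j}\le P(z)<2^{1-j}\}$ has mass at least $1/(n+1)$. Thus $|Y|\ge2^{j-1}/(n+1)$.

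For $\gamma\in GF(2^{n+2})$, let $H_\gamma(z)$ be the first $j+2$ bits of $\gamma z$. Fix a subspace $A$ of $GF(2^n)$ with $2^j$ elements. Consider the verifier whose input is $(\alpha,\beta,\gamma,v)$, with $\alpha,\beta\in GF(2^n)$ and $v\in\{0,1\}^{j+2}$. Its witness is an $i\in A$ with $H_\gamma(f(\alpha i+\beta))=v$. The input has at most $4n+4$ bits.

Say that $(\alpha,\beta,\gamma)$ *isolates* $z$ if $z$ occurs among the values $f(\alpha i+\beta)$, $i\in A$, and no different value among them has the same hash. For $z\in Y$, the number of occurrences is a sum of pairwise independent indicators with mean at least 1. By the second moment method, it is positive with probability at least $1/2$. Given $\alpha$ and $\beta$, a hash collision with $z$ has probability at most $1/4$. So $z$ is isolated with probability at least $3/8$.

The inputs $(\alpha,\beta,\gamma,H_\gamma(z))$ with $z\in Y$ isolated are distinct and solvable, and every witness for one of them gives a preimage of its $z$. They form at least a $3/(64(n+1))$ fraction of all inputs. An $\eta$-solver with $\eta=1/(64(n+1))$ solves a subset of them forming at least a $1/(32(n+1))$ fraction of all inputs.

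Hence, for some fixed $(\alpha,\beta,\gamma)$, this solver inverts at least $2^{j+2}/(32(n+1))$ elements of $Y$. Their total mass is at least $1/(8(n+1))$. If $\sigma<\delta/4$, the resulting inverter has size less than $2^{\delta n}$ for large $n$, a contradiction. □

The next corollary determines the order of the best ratio as a function of the reliability of the vertices.

**Corollary 1** *Let $0<p<1$, and consider instances in which every presence probability is at least $p$.*

*(a) DFS applied to an optimum first-stage tree has ratio at most $1+(1-p)$.*

*(b) If $\sigma>0$, there is a constant $\kappa>0$, independent of $p$, with the following property. For no $c$ do all such instances have compiled strategies of ratio $1+\kappa(1-p)$ and size $|I|^c\,2^{\kappa(1-p)m}$. This holds even for weights in $\{1,2\}$.*

**Proof.** An optimum first-stage tree weighs at most $E^*$, so (a) follows from Lemma 1.

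For (b), choose $\varepsilon\le\varepsilon_0$ with $C\varepsilon\log(1/\varepsilon)\le\sigma/2$, and put $\kappa=\min\{\varepsilon,\sigma/4\}$. Let $g=\lceil p/(1-p)\rceil$, so that $g\le1/(1-p)$. All probabilities in $\mathcal I_g$ are at least $p$, and $\kappa(1-p)\le\varepsilon/g$. If the strategies existed, Theorem 2 would give $\sigma\le\kappa+\sigma/2<\sigma$. □

Always-present non-terminals are not needed to rule out polynomial size.

**Corollary 2** *If $\sigma>0$, there is an $\varepsilon>0$ for which polynomial-size strategies cannot guarantee ratio $1+\varepsilon$, even when all weights are in $\{1,2\}$ and every non-terminal has probability exactly $1/2$.*

**Proof.** By Theorem 2, polynomial-size strategies cannot guarantee ratio $1+3\varepsilon$ on $\mathcal I_1$ for some $\varepsilon\in(0,1)$. Given $I\in\mathcal I_1$, replace each always-present non-terminal by $\lceil\log(|V|/\varepsilon)\rceil$ twins of probability $1/2$, at mutual distance 2. With probability at least $1-\varepsilon$, every class of twins has a survivor. By (1), $E^*$ grows by a factor of at most $1+\varepsilon$.

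Take a strategy of ratio $1+\varepsilon$ for the new instance, and fix the statuses of the twins so as to minimize its expected weight. Identifying twins and removing cycles does not increase the weight. This gives a strategy for $I$ of ratio $(1+\varepsilon)^2\le1+3\varepsilon$, with polynomial overhead in size. □

The constants in these corollaries depend on $\sigma$. Lemma 3 also gives an absolute constant, under a different kind of assumption.

**Proposition 2** *There are absolute constants $\varepsilon_1,\beta>0$ with the following property. Suppose that all instances in $\mathcal I_1$ have polynomial-size strategies of ratio $1+\varepsilon_1$. Let $F$ be a circuit of size $s$ from $N$ bits to at most $\beta N$ bits, with $N$ sufficiently large. Then there are a fibre $Y$ of $F$ and a circuit of size $\mathrm{poly}(s)$ that, on a uniform input, outputs an element of $Y$ with probability at least $1/2$, and outputs each single element with probability at most $2^{-N/2}$.*

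**Proof.** Choose $\varepsilon_1$ small enough for Lemma 3 and so that $(C_1+1)\varepsilon_1\le1/10$. Put $\beta=\varepsilon_1^2/2$, and let $Y$ be a largest fibre. Its density is at least $2^{-\beta N}$.

Apply McDiarmid's inequality to $\mathrm{dist}(x,Y)$. The lower tail shows that its mean is at most $\varepsilon_1N/2$. The upper tail then shows that it is at most $\varepsilon_1N$ for at least $7/8$ of all $x$.

Apply Lemma 3 to the verifier whose witness is an element of $Y$ within distance $\varepsilon_1N$ of the input. For half of all $x$, we obtain an element of $Y$ within distance $N/10$ of $x$. Report failure otherwise. Each element is output with probability at most $2^{-(1-h(1/10))N}\le2^{-N/2}$. □

Repeated sampling then finds any polynomial number of colliding inputs from a fixed amount of advice. Keyless multi-collision-resistant hash functions in the sense of [7], with sufficient compression and a polynomial collision bound, rule this out. Their existence therefore excludes ratio $1+\varepsilon_1$ for polynomial-size strategies.

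## 6 An Application: Probabilistic Steiner Forests

In the Steiner Forest version, specified pairs of always-present terminals must be connected. Define $\tau_F(\varepsilon)$ as in Definition 1, for metric instances of this problem.

**Theorem 4** *Theorem 1 holds with $\tau_F$ in place of $\tau$. Corollaries 1 and 2 also hold for metric Steiner Forest.*

**Proof.** Steiner Tree is the special case in which one terminal is paired with all the others, so the lower bounds carry over.

For the upper bounds, run DFS separately on each component of a forest, as in [20]. This keeps every pair connected, and Lemma 1 holds by summing over the components. Replace $S_T$ by an optimum forest that uses terminals only, computed a priori. Then (1) remains valid. Section 4 and Corollary 1(a) use no other property of trees, except that feasibility can be checked in polynomial time. □

## 7 Conclusions

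With unlimited a priori computation, the size exponent of near-optimal modification on metric graphs tends to the exponent $\sigma$ of average-case **NP** search. When $\sigma>0$, allowing ratio $1+\varepsilon$ lowers the exponent by only $\Theta(\varepsilon\log(1/\varepsilon))$, with the lower constant depending on $\sigma$. If $\sigma=1$, the brute-force table of [20] is close to optimal: $\tau(\varepsilon)=1-\Theta(\varepsilon\log(1/\varepsilon))$.

Our size lower bounds are exponential in the number of uncertain vertices. The hard graphs are polynomially larger than this number, and we have not tried to optimize any constant. The hypothesis $\sigma>0$ is necessary for such exponential bounds, by Theorem 3. We do not know whether ordinary one-way functions suffice to rule out polynomial-size strategies of ratio arbitrarily close to 1. The exponent for non-metric weights is also open. Theorem 2 applies there, but the rounding strategy relies on the triangle inequality.
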